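# An Exponentially Convergent Scheme for the Principal Eigenvalue Problems of Perron-like Matrices and the Optimal Transpose-free Rate in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real matrix $A$ is Perron-like if one real eigenvalue $s$ lies strictly to the right of the others. The iterative scheme of Li and Wang approximates $s$ with error $O(n^{-1})$ when $s$ is not semisimple. We append a minimization that costs $O(\log n)$ further products with $A$ and needs no spectral information. For every Perron-like matrix and every nonsingular initial matrix, it eventually returns the size $\nu$ of the largest Jordan block of $s$. The eigenvalue, the dominant eigenvectors and a spanning set of the generalized eigenspace all converge exponentially.

We also determine the best worst-case rate for $\nu\ge2$, over bounded matrices whose non-principal part has a given convex $K$-spectral set ($K>1$) with convergence factor $\rho$. Consider randomized methods that multiply $A$, but not $A^T$, by $n$ adaptively chosen blocks of $b$ vectors. For large $n$ and dimension $m\ge300bn^3$, the optimal error in $s$ is $\rho^{n/\nu}$ up to a power of $m$. Arithmetic is assumed exact.

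## 1. Introduction

It has long been known that a Jordan block slows the power method from a geometric to an algebraic rate; see Wilkinson [12, Chapter 9]. Several remedies exist. Sidi and Bridger [10] and Sidi [9] fit a polynomial to consecutive iterates, and averaging the appropriate roots restores the geometric rate [9]. These results are asymptotic for a fixed matrix, and the degree is chosen according to its Jordan structure. Zeng [13] computes a defective eigenvalue by a local iteration, given a good initial value and multiplicity information. If the whole exponential is available, the Bernoulli-type quotient $\operatorname{tr}(Ae^{tA})/\operatorname{tr}e^{tA}$ converges exponentially for Perron-like $A$, but this is of no help when only a few vectors can be iterated.

Li and Wang [7] proposed a scheme that converges for every Perron-like matrix $A$ and every nonsingular initial matrix $V$. Let $T_n(z)=\sum_{k\le n}z^k/k!$, and let $W_n$ be the normalization of $T_n(A)^nV$. Their main result [7, Theorem 5.1] gives
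$$\|W_n-\Xi\|+|\langle AW_n,W_n\rangle-s|=O(n^{-1}),\tag{1.1}$$
where the columns of $\Xi$ span the principal dominant eigenspace. The bound is exponential if $s$ is semisimple. For the remaining case they describe a combined method aimed at exponential accuracy [7, Sections 6–8]. It relies on a trial-and-error test for the cyclic order $\nu$ and on a gradient flow that must start in the correct basin.

In this paper we remove the algebraic term in (1.1) under the same hypotheses, and we determine how far any further improvement can go for methods based on products with $A$. The results and their arrangement are as follows.

Section 2 fixes the notation. In Section 3 we analyze the estimator obtained by minimizing
$$n^d\,\|(A-\tau I)^dX\|$$
jointly over the integer $d$ and the real number $\tau$, where $X=f(A)V$ is a filtered block of any width. This functional appears in [7, Sections 6 and 7], with one variable at a time held fixed. We prove non-asymptotic bounds for its joint global minimizer, with constants that do not involve the dimension.

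In Section 4 we apply these bounds to $W_n$. Let $Y$ be the spectral projection of $V$ onto the principal generalized eigenspace. We obtain $\nu_n$, $s_n$, $\Xi_n$ and $Y_n$ such that $\nu_n=\nu$ for all large $n$ and
$$|s_n-s|+\|\Xi_n-\Xi\|+\|Y_n-Y\|=O(e^{-\delta n})\tag{1.2}$$
for every $\delta$ smaller than the spectral gap. This holds for every nonsingular $V$, and also for almost every single vector.

Sections 5 and 6 concern optimality for $\nu\ge2$. We consider bounded matrices whose non-principal part has a fixed convex $K$-spectral set, $K>1$, with convergence factor $\rho<1$. A number $\chi(A)>0$ measures the strength of the Jordan structure, and we allow a prescribed lower bound $\chi(A)\ge\theta$, where $\theta$ ranges from $0$ to a fixed positive constant. Suppose a method performs $n$ adaptive products of $A$ with blocks of $b\ge2$ vectors, where $n$ is large and the dimension satisfies $m\ge300bn^3$. We show that the optimal worst-case error in $s$ is
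$$\min\{\rho^{n/\nu},\ \rho^n/\theta\}\tag{1.3}$$
up to a power of $m$. Our estimator attains this with two columns, and with one if $\theta=0$. For finding a unit vector near the generalized eigenspace, the optimal error is $\rho^n$ in the same sense. Thus, when $\log m=o(n)$ and $\theta=0$, the eigenvalue asymptotically costs $\nu$ times as many products as such a vector.

Exponential convergence for a fixed defective matrix is not new in itself, as the works above show. Our contributions are the non-asymptotic bounds with unknown Jordan structure and the sharp rate (1.3). Lower bounds against randomized matrix-vector methods are known for symmetric eigenvalue problems [11] and for linear systems [1, 4]. We use the reduction to block Krylov data of Chewi et al. [2], and we use conformal maps and Faber polynomials as in [1]. We know of no earlier lower bound that identifies the cost of a Jordan block.

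## 2. Preliminaries

### 2.1. Basic notions and notations

• **Notations.** We write $\mathbb M_m$ for the real $m\times m$ matrices. The Euclidean (Frobenius) inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and the operator norm is $\|\cdot\|_{\rm op}$. A *Gaussian* matrix has independent standard normal entries.

• **Perron-like matrices.** A matrix $A\in\mathbb M_m$ is *Perron-like* if it has a real eigenvalue $s$ with $\operatorname{Re}\mu<s$ for every other eigenvalue $\mu$. The *spectral gap* is the least of the numbers $s-\operatorname{Re}\mu$, or $\infty$ if there is no other eigenvalue.

Let $E_1=\mathrm{GE}_s(A)$ be the generalized eigenspace of $s$, let $E_2$ be the complementary invariant subspace, and let $\Pi_1,\Pi_2$ be the associated projections. Put $N^j=(A-sI)^j\Pi_1$ for $j\ge0$, so that $N^0=\Pi_1$. The *cyclic order* $\nu$ is the least integer with $N^\nu=0$. Define
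$$\chi(A)=\min\{\|p(A)\Pi_1\|_{\rm op}:\ p\text{ real and monic of degree }\nu-1\}.$$
This is a form of the ideal Arnoldi quantity of [5]. It is positive because $N^0,\dots,N^{\nu-1}$ are linearly independent.

• **The initial block.** For $V\in\mathbb R^{m\times b}$, put $Y=\Pi_1V$, $Z=\Pi_2V$ and
$$\alpha=\max\{\|u^TV\|:\ \|u\|=1,\ u^TA=su^T\},\qquad \omega=\|N^{\nu-1}V\|.$$
The nonzero rows of $N^{\nu-1}$ are left eigenvectors, so $\omega>0$ implies $\alpha>0$. For each $b\ge1$, almost every $V$ has $\omega>0$. In that case we set $\Xi=N^{\nu-1}V/\omega$.

If $V$ is square and nonsingular, then $\omega>0$, the columns of $Y$ span $E_1$, and $\Xi$ is the matrix in (1.1).

### 2.2. Admissible filters

**Definition 2.1.** Let $A$ be Perron-like, and let $f$ be an entire function that is real on $\mathbb R$. For $\Lambda,n\ge1$, the pair $(A,f)$ is *$(\Lambda,n)$-admissible* if the following conditions hold.

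(H1) The operator norms of $A,\Pi_1,\Pi_2$ are at most $\Lambda$, and $\|(A-sI)z\|\ge\|z\|/\Lambda$ for $z\in E_2$.

(H2) $f(s)>0$, and $|f(z)/f(s)-1|\le1/2$ for $|z-s|\le r:=1/(\Lambda n)$.

Every Perron-like matrix satisfies (H1) for some $\Lambda$. Until the end of Section 3, $C$ denotes a positive constant that depends only on $\Lambda$ and $\nu$ and may change from line to line.

**Lemma 2.2.** *Assume (H1). Let $\varphi$ be analytic near the disc $|z-s|\le r$, with $|\varphi|\le\beta$ on that disc. Then*
$$\|N^j\varphi(A)\Pi_1\|_{\rm op}\le C\beta\,n^{\nu-1-j},\qquad 0\le j<\nu.$$

**Proof.** The matrix equals $\sum_{i<\nu-j}\varphi^{(i)}(s)N^{i+j}/i!$. Cauchy's inequality gives $|\varphi^{(i)}(s)|/i!\le\beta(\Lambda n)^i$, and $\|N^{i+j}\|_{\rm op}\le C$. ■

## 3. Fundamental Convergence Results

### 3.1. The estimator

Let $(A,f)$ be $(\Lambda,n)$-admissible, let $\alpha>0$, and put
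$$X=f(A)V,\qquad \eta=\|f(A)Z\|/f(s).$$
Then $X\ne0$. Given an integer $D\ge\nu$, define
$$\psi(d,\tau)=n^d\|(A-\tau I)^dX\|,\qquad 1\le d\le D,\quad\tau\in\mathbb R.\tag{3.1}$$
This function tends to infinity with $|\tau|$. Let $(\hat\nu,\hat s)$ be a global minimizer with $\hat\nu$ as small as possible, and set
$$\hat\Xi=\frac{(A-\hat sI)^{\hat\nu-1}X}{\|(A-\hat sI)^{\hat\nu-1}X\|},\qquad \hat Y=P(A)X.\tag{3.2}$$
Here $P$ is the Taylor polynomial of $1/f$ at $\hat s$ of degree $\hat\nu-1$. For the exponential filter, this way of recovering $Y$ is taken from [7, Section 8]. The minimality of $\hat\nu$ makes the denominator in (3.2) nonzero, and the next proof shows that $f(\hat s)\ne0$.

### 3.2. A uniform estimate

The first theorem does not involve $\omega$. It therefore remains useful when the Jordan structure is close to degenerating.

**Theorem 3.1.** *In the setting of Section 3.1, let $C_1=(2\Lambda)^{2\nu+2}$ and suppose that*
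$$n\ge C_1,\qquad C_1n^\nu\eta\le\alpha.\tag{3.3}$$
*Then $\hat\nu\le\nu$, and*
$$|\hat s-s|\le2\Lambda(\eta/\alpha)^{1/\nu},\tag{3.4}$$
$$\|(A-\hat sI)^\nu Y\|\le Cn^{2\nu-2}\eta,\tag{3.5}$$
$$\|\hat Y-Y\|\le Cn^{2\nu-1}\eta.\tag{3.6}$$

**Proof.** We may assume $f(s)=1$. Write $d=\hat\nu$ and $\epsilon=\hat s-s$. Since $(A-sI)^\nu$ vanishes on $E_1$,
$$\psi(d,\hat s)\le\psi(\nu,s)\le(2\Lambda n)^\nu\eta.\tag{3.7}$$
If $u^TA=su^T$, then $u^T(A-\hat sI)^dX=(-\epsilon)^du^TV$. Hence
$$(n|\epsilon|)^d\le(2\Lambda n)^\nu\eta/\alpha\le(2\Lambda)^{-\nu}.\tag{3.8}$$
In particular $|\epsilon|\le1/n\le1/(2\Lambda)$. By (H1), $\|(A-\hat sI)z\|\ge\|z\|/(2\Lambda)$ on $E_2$. Applying $\Pi_2$, we obtain
$$\psi(d,\hat s)\ge\Lambda^{-1}\Big(\frac n{2\Lambda}\Big)^d\eta.$$
If $\eta>0$ and $d>\nu$, this and (3.7) force $n\le\Lambda(2\Lambda)^{2\nu+1}$, contrary to (3.3). If $\eta=0$, then $(\nu,s)$ is itself a minimizer. So $d\le\nu$ in both cases.

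It follows that $(n|\epsilon|)^\nu\le(n|\epsilon|)^d$. Now (3.8) yields (3.4), and also $|\epsilon|\le r/2$.

By (H2), $|1/f|\le2$ on the disc $|z-s|\le r$. We have
$$(A-\hat sI)^\nu Y=(1/f)(A)\Pi_1\,(A-\hat sI)^{\nu-d}\,(A-\hat sI)^dX.$$
Lemma 2.2 bounds its norm by $Cn^{\nu-1-d}\psi(d,\hat s)$. With (3.7) and $d\ge1$, this proves (3.5).

Because $|\epsilon|\le r/2$, the $j$-th Taylor coefficient of $1/f$ at $\hat s$ has modulus at most $2(2/r)^j$. Thus $|P|\le C$ on $|z-s|=r$, and $\|P(A)\|_{\rm op}\le Cn^{d-1}$. The function
$$\varphi(z)=\frac{1/f(z)-P(z)}{(z-\hat s)^d}$$
is analytic near the disc, and $|\varphi|\le Cn^d$ on it by the maximum principle. Finally,
$$Y-\hat Y=\varphi(A)\Pi_1(A-\hat sI)^dX-P(A)f(A)Z.$$
The two terms have norms at most $Cn^{\nu-1}\psi(d,\hat s)$ and $Cn^{d-1}\eta$. This gives (3.6). ■

### 3.3. Recovery of the cyclic order and of the semisimple rate

**Theorem 3.2.** *In the setting of Section 3.1, suppose $\omega>0$ and put $\kappa=1+\|V\|/\omega$. There is $C_2=C_2(\Lambda,\nu)\ge C_1$ such that, if $n\ge C_2$ and $(C_2\kappa n)^\nu\eta\le\alpha$, then*
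$$\hat\nu=\nu,\qquad|\hat s-s|\le C\eta/\omega,\qquad\|\hat\Xi-\Xi\|\le C\kappa\eta/\omega.$$

**Proof.** We keep the notation of the preceding proof. The constants $C$ below do not depend on the choice of $C_2$. From (3.4) and $\alpha\le\|V\|\le\kappa\omega$ we get
$$\kappa n|\epsilon|\le2\Lambda/C_2,\qquad n^\nu\eta\le\omega/C_2.\tag{3.9}$$
Put $U=f(A)Y$ and $H=N^{\nu-1}V=N^{\nu-1}U$. By Lemma 2.2,
$$\|N^{\nu-1-i}U\|\le Cn^i\|V\|\le Cn^i\kappa\omega,\qquad0\le i<\nu.$$
On $E_1$ we have $A-\hat sI=N-\epsilon I$. For $C_2$ large, the binomial formula and (3.9) give
$$\|(A-\hat sI)^{\nu-1}U-H\|\le C\kappa n|\epsilon|\,\omega\le\omega/2,\tag{3.10}$$
$$\|(A-\hat sI)^\nu U+\nu\epsilon H\|\le C\kappa n\epsilon^2\omega\le|\epsilon|\omega/2.\tag{3.11}$$
If $d<\nu$, then (3.10), (3.7) and (3.9) imply
$$\omega/2\le\|\Pi_1(A-\hat sI)^{\nu-1}X\|\le C\psi(d,\hat s)\le C\omega/C_2,$$
which is impossible for large $C_2$. Hence $d=\nu$. By (3.11) and (3.7),
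$$|\epsilon|\omega/2\le\|\Pi_1(A-\hat sI)^\nu X\|\le C\eta.$$
This is the eigenvalue estimate.

We next show that
$$(A-\hat sI)^{\nu-1}X=\beta H+R,\qquad\beta\ge1/2,\quad\|R\|\le C\kappa\eta.\tag{3.12}$$
For $\nu=1$, take $\beta=1$ and $R=f(A)Z$. For $\nu\ge2$, insert $N^{\nu-2}U=N^{\nu-2}V+f'(s)H$ into the binomial expansion. We find
$$\beta=1-(\nu-1)\epsilon f'(s),\qquad\|R\|\le C(|\epsilon|+n^2\epsilon^2)\|V\|+C\eta.$$
Here $|f'(s)|\le\Lambda n/2$, so $\beta\ge1/2$ for large $C_2$. Moreover $n^2|\epsilon|\le Cn^2\eta/\omega\le C$ by (3.9). This proves (3.12).

The estimate for $\hat\Xi$ follows from the inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$ with $y=\beta H$. ■

## 4. An Iterative Scheme

• **The computation scheme.** Given $A$, $V$ and $n$, put $D=\lceil\log(n+1)\rceil$.

**Step 1.** As in [7], apply the map $M\mapsto T_n(A)M/\|T_n(A)M\|$ to $V$ a total of $n$ times, obtaining $W_n$. Record the product of the normalizing factors, so that $X=T_n(A)^nV$ is known.

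**Step 2.** Compute $AW_n,\dots,A^DW_n$.

**Step 3.** For each $d\le D$, minimize the scalar polynomial $n^{2d}\|(A-\tau I)^dW_n\|^2$, which has degree $2d$ in $\tau$. Let $(\nu_n,s_n)$ give the least value, taking the least $d$ in case of a tie.

**Step 4.** Form $\Xi_n$ and $Y_n$ by (3.2) with $f=T_n^{\,n}$. No further product with $A$ is needed.

**Theorem 4.1.** *Let $A$ be Perron-like. Let $V$ be nonsingular or, more generally, any block with $\omega>0$. Put $\eta_n=\|e^{n(A-sI)}Z\|$. There is $B_0=B_0(A,V)$ such that, for all sufficiently large $n$, the scheme is well defined and*
$$\nu_n=\nu,\qquad|s_n-s|+\|\Xi_n-\Xi\|\le B_0\eta_n,\qquad\|Y_n-Y\|\le B_0n^{2\nu-1}\eta_n.$$
*In particular, (1.2) holds for every $\delta>0$ smaller than the spectral gap.*

**Proof.** For $|z|\le R$ we have $|e^{-z}T_n(z)-1|\le e^{2R}R^{n+1}/(n+1)!$. Therefore
$$T_n(z)^n=e^{nz}\phi_n(z),$$
where $\phi_n\to1$ uniformly on compact sets. In particular $\phi_n(A)\to I$.

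Choose $\Lambda\ge3$ so that (H1) holds. Since $e^{1/3}-1<1/2$, condition (H2) holds for $f=T_n^{\,n}$ when $n$ is large. For such $n$ we also have $D\ge\nu$ and
$$\eta=\|\phi_n(A)e^{n(A-sI)}Z\|/\phi_n(s)\le2\eta_n.$$
The Jordan form of $A|_{E_2}$ shows that $n^k\eta_n=O(e^{-\delta n})$ for each fixed $k$. Hence Theorems 3.1 and 3.2 apply for all large $n$, and they give the assertions. ■

**Example 4.1.** Let
$$A=\begin{pmatrix}0&1&0\\0&0&0\\0&0&-1\end{pmatrix},\qquad V=\begin{pmatrix}0\\1\\1\end{pmatrix}.$$
For a calculation by hand, take $f(z)=e^{nz}$, so that $X=(n,1,e^{-n})^T$. Here $s=0$, and the Rayleigh quotient of $X$ is asymptotic to $1/n$. On the other hand,
$$\|(A-\tau I)^2X\|^2=\tau^2(n\tau-2)^2+\tau^4+(1+\tau)^4e^{-2n}.$$
Theorem 3.2 gives $\hat\nu=2$ for large $n$ and $\hat s=O(e^{-n})$. Setting the derivative to zero then yields $\hat s\sim-\tfrac12e^{-2n}$.

## 5. The Optimal Rate in the Non-semisimple Case

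For a fixed matrix, sufficiently many products determine everything exactly. Optimality must therefore be measured over a class of matrices of large dimension.

### 5.1. The class of matrices and the class of methods

Fix the following data:

- a compact convex set $\Omega\subset\mathbb C$, symmetric about $\mathbb R$ and containing more than one point;
- numbers $a>\max_\Omega\operatorname{Re}z$, $\ L>\max\{|a|,\max_\Omega|z|\}$ and $K>1$;
- an integer $\nu\ge2$.

From now on, constants depend only on these data. Write $\|p\|_\Omega=\max_\Omega|p|$. For $\theta\ge0$, let $\mathcal P_m(\theta)$ consist of the Perron-like $A\in\mathbb M_m$ of cyclic order $\nu$ such that $s\ge a$, $\|A\|_{\rm op}\le L$, $\chi(A)\ge\theta$ and
$$\|p(A)\Pi_2\|_{\rm op}\le K\|p\|_\Omega\quad\text{for all polynomials }p.\tag{5.1}$$
Every Perron-like matrix with $\nu\ge2$ lies in such a class. To see this, enclose the other eigenvalues in the interior of a rectangle to the left of $s$ and use Cauchy's formula.

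Let $\Phi$ map $\mathbb C\setminus\Omega$ conformally onto the exterior of the unit disc, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. By symmetry, $\Phi$ is real and increasing on $[a,\infty)$. Put
$$\rho=\frac1{\Phi(a)}<1,\qquad\theta_0=\frac12\Big(\frac{L-|a|}2\Big)^{\nu-1},\qquad\mathcal R=\min\Big\{\rho^{n/\nu},\frac{\rho^n}\theta\Big\},$$
where $\rho^n/0=\infty$.

**Definition 5.1.** An *$(n,b)$-method* works in $n$ rounds. In round $k$ it chooses $U_k\in\mathbb R^{m\times b}$ and receives $AU_k$. Its choices and its output are arbitrary measurable functions of a random seed and of the products already received. It has no other access to $A$.

Applying a polynomial of degree $k$ in $A$ to a block takes $k$ rounds, so polynomial approximations of the exponential are covered.

**Theorem 5.2.** *There are constants $c$ and $n_0$ such that the following hold whenever $n\ge n_0$, $b\ge1$, $m\ge300bn^3$ and $0\le\theta\le\theta_0$.*

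1. *Suppose $b\ge2$ or $\theta=0$. Some $(n,b)$-method achieves $|\hat s-s|\le m^c\mathcal R$ with probability at least $2/3$ for every $A\in\mathcal P_m(\theta)$.*
2. *No $(n,b)$-method achieves $|\hat s-s|\le m^{-c}\mathcal R$ with probability at least $2/3$ for every $A\in\mathcal P_m(\theta)$.*
3. *Suppose instead that the output is a unit vector $x$, with error $\operatorname{dist}(x,\mathrm{GE}_s(A))$. Then both statements hold for every $b\ge1$, with $\rho^n$ in place of $\mathcal R$.*

**Remark 5.3.** The exponent $1/\nu$ is familiar from the perturbation of Jordan blocks [12], but that theory does not give part 2. A generic small perturbation splits $s$ and leaves the class. Within the class, $s=\operatorname{tr}(A\Pi_1)/\operatorname{tr}\Pi_1$ is the mean of an isolated cluster and is locally Lipschitz in $A$.

We prove the upper bounds here and the lower bounds in Section 6.

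### 5.2. A lemma on two random columns

**Lemma 5.4.** *Let $A$ be Perron-like of cyclic order $\nu$, and let $V$ be an $m\times2$ Gaussian matrix. There is $\gamma=\gamma(\nu)>0$ such that, with probability at least $0.9$,*
$$\|(A-\tau I)^\nu Y\|\ge\gamma\,\chi(A)\,|\tau-s|\qquad\text{for all }\tau\in\mathbb R.$$

**Proof.** We have $(A-\tau I)^\nu\Pi_1=\nu(s-\tau)H(\tau)$, where
$$H(\tau)=\frac1\nu\sum_{i=1}^\nu\binom\nu i(s-\tau)^{i-1}N^{\nu-i}.$$
The coefficient of $N^{\nu-1}$ is $1$, so $\|H(\tau)\|\ge\chi(A)$.

Let $H_1,\dots,H_\nu$ be an orthonormal basis of the span of the $N^j$. In this basis, each coordinate of $\bar H(\tau)=H(\tau)/\|H(\tau)\|$ has the form $p_1/\sqrt{p_2}$, with $\deg p_1<\nu$ and $\deg p_2<2\nu$. It is bounded by $1$ and has at most $3\nu$ intervals of monotonicity. The curve $\bar H$ therefore has length at most $6\nu^2$. For $0<t\le1$, it contains a $t$-net of at most $7\nu^2/t$ points.

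If $\|H\|=1$ and $H$ has singular values $\sigma_i$, then
$$\mathbb P(\|HV\|\le x)\le e\,\mathbb E\,e^{-\|HV\|^2/x^2}=e\prod_i(1+2\sigma_i^2/x^2)^{-1}\le2x^2.$$
Put $R=\sqrt{40\nu}$, and choose $t$ with $56\nu^2R^2t=0.05$. By a union bound, with probability at least $0.95$ every point $H$ of the net satisfies $\|HV\|\ge2Rt$.

By Markov's inequality, $\sum_i\|H_iV\|^2\le R^2$ with probability at least $0.95$. In that case $H\mapsto HV$ is $R$-Lipschitz on the span. When both events occur, $\|\bar H(\tau)V\|\ge Rt$ for every $\tau$. ■

### 5.3. Proof of the upper bounds in Theorem 5.2

The Faber polynomial $F_k$ is the polynomial part of $\Phi^k$ at infinity. It has degree $k$ and real coefficients. For convex $\Omega$, Kövari and Pommerenke [6] proved that
$$|F_k-\Phi^k|\le1\ \text{ on }\mathbb C\setminus\Omega,\qquad\|F_k\|_\Omega\le2.\tag{5.2}$$
Take $D=\lceil\log(n+1)\rceil$, $k=n-D$ and $f=F_k$. Let $V$ be Gaussian with $\min\{b,2\}$ columns. The estimator of Section 3 is then an $(n,b)$-method.

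We first check admissibility. By (5.1), $\|\Pi_2\|_{\rm op}\le K$ and $\|\Pi_1\|_{\rm op}\le K+1$. Runge's theorem provides polynomials $p_j$ converging to $1/(z-s)$ uniformly on $\Omega$. By (5.1), $p_j(A)(A-sI)\Pi_2\to\Pi_2$, and so
$$\|z\|\le K\operatorname{dist}(a,\Omega)^{-1}\|(A-sI)z\|,\qquad z\in E_2.$$
Thus (H1) holds with a constant $\Lambda$.

The function $\Phi'/\Phi$ is bounded near $[a,L]$. After enlarging $\Lambda$, we have $|(\Phi(z)/\Phi(s))^k-1|\le1/4$ for $|z-s|\le1/(\Lambda n)$. Since $\Phi(s)^k\ge\rho^{-k}$, estimate (5.2) gives (H2) for $n\ge n_0$.

With probability at least $0.9$, both $\|V\|\le10\sqrt m$ and $\alpha\ge0.1$. Indeed, the first inequality fails with probability at most $0.02$. The second fails with probability at most $0.08$, because $\alpha$ dominates the modulus of a standard normal variable. On this event,
$$\eta\le\frac{2K\|V\|}{\rho^{-k}-1}\le m^{c_0}\rho^n$$
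for a constant $c_0$, since $\rho^{-D}$ is bounded by a power of $n$ and $n\le m$.

Suppose $\rho^n\le m^{-c_1}$, where $c_1$ is a sufficiently large constant. Then (3.3) holds, and (3.4) gives $|\hat s-s|\le m^c\rho^{n/\nu}$. If $b\ge2$, then (3.5) and Lemma 5.4 also give $\theta|\hat s-s|\le m^c\rho^n$. The total failure probability is at most $0.2$.

If $\rho^n>m^{-c_1}$, then $m^c\mathcal R\ge L$ for large $c$, and the output $0$ suffices. This proves part 1.

For part 3, use one column and return $x=X/\|X\|$. Since $\|X\|\ge f(s)\alpha$, we have $\operatorname{dist}(x,E_1)\le\eta/\alpha\le m^c\rho^n$ on the event above. ■

## 6. Lower Bounds for Adaptive Methods

Throughout this section $m\ge300bn^3$ and $w=(n+1)b$. The matrix $G$ is an $m\times w$ Gaussian matrix with columns $g_j$, and $O$ is a Haar-distributed orthogonal matrix. For $B\in\mathbb M_m$, put
$$\mathcal K(B,G)=[G,BG,\dots,B^nG].$$
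The *transcript* of a method is the list of its queries and their answers.

### 6.1. Reduction to block Krylov data

The next lemma is a transpose-free block version of the reduction in [2]. We prove it by exposing $O$ gradually, as in [8].

**Lemma 6.1.** *Fix a deterministic $(n,b)$-method. There is a randomized map, not depending on $B$, that sends $\mathcal K(B,G)$ to a transcript with the same law as the transcript on $OBO^T$, for every fixed $B$. If the method outputs a vector $x$, then $O$ and $G$ can be coupled so that $O^Tx$ lies in the range of $\mathcal K(B,G)$.*

**Proof.** We maintain a subspace $\mathcal L$, initially $\{0\}$, on which $O$ has been exposed. Conditionally on the past, $O$ is uniform among the orthogonal extensions of its exposed part. By invariance of Haar measure, this property persists when $O$ or $O^T$ is evaluated at a unit vector that is determined by the past and orthogonal to $\mathcal L$ or $O\mathcal L$, respectively. The new value is uniform on the unit sphere of $(O\mathcal L)^\perp$ or $\mathcal L^\perp$, respectively.

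In each round we first treat the query vectors $x$ in turn. If $x\notin O\mathcal L$, normalize its component orthogonal to $O\mathcal L$. As the preimage of this vector under $O$, take the normalized projection onto $\mathcal L^\perp$ of the next unused column of $G$. That column is independent of the past, so the preimage has the correct law. Enlarge $\mathcal L$ accordingly. Now $O^Tx$ is known.

Next we form each vector $BO^Tx$. If it is not in $\mathcal L$, we expose the image of its new direction using independent randomness. This yields the answer $OBO^Tx$. At all times $\dim\mathcal L\le2nb+1<m$.

By induction, $\mathcal L$ lies in the range of $[G,\dots,B^kG]$ after round $k$. For a query $x$ of round $k$, the vector $O^Tx$ thus lies in the range of $[G,\dots,B^{k-1}G]$. So $BO^Tx$ can be read from $\mathcal K(B,G)$ without knowing $B$. For the last assertion, expose the preimage of the output as for one more query. ■

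### 6.2. An indistinguishability criterion

Let $\ell\le3n$ and $q=\lfloor m/\ell\rfloor$, and fix $\mu\in\Omega\cap\mathbb R$. For $M\in\mathbb M_\ell$, define
$$\widetilde M=\underbrace{M\oplus\dots\oplus M}_{q\text{ copies}}\oplus\,\mu I_{m-q\ell}.$$
Arrange the first $q\ell$ entries of $g_j$ as an $\ell\times q$ matrix $G_j$. The corresponding entries of $p(\widetilde M)g_j$ then form $p(M)G_j$.

By [3, Theorem II.13], the singular values of a $k\times q$ Gaussian matrix with $k\le q$ lie within $\sqrt k+t$ of $\sqrt q$, with probability at least $1-2e^{-t^2/2}$. Here $q\ge100bn^2\ge16\ell w$. Apply the result to the matrix obtained by stacking the $G_j$, with $t=\sqrt q/4$. With probability at least $1-2e^{-q/32}$,
$$\frac{\sqrt q}2\Big(\sum_j\|R_j\|^2\Big)^{1/2}\le\Big\|\sum_jR_jG_j\Big\|\le\frac{3\sqrt q}2\Big(\sum_j\|R_j\|^2\Big)^{1/2}\tag{6.1}$$
for all $R_1,\dots,R_w\in\mathbb M_\ell$.

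Let $S$ be independent of $O$ and $G$ and uniform on the cube
$$\mathcal C=\{S\in\mathbb M_m:\ \text{every entry of }S-I\text{ has modulus at most }m^{-2}\}.$$
Then $\|S-I\|\le1/m$. Conjugation by $S$ hides small relative changes in the Krylov data.

**Proposition 6.2.** *Suppose $M,M'\in\mathbb M_\ell$ satisfy*
$$\|p(M')-p(M)\|\le m^{-5}\|p(M)\|\tag{6.2}$$
*for all real polynomials $p$ of degree at most $n$. If $n$ exceeds an absolute constant, then the transcripts of any $(n,b)$-method on $OS\widetilde MS^{-1}O^T$ and on $OS\widetilde M'S^{-1}O^T$, taken together with its seed, are within $1/4$ in total variation.*

**Proof.** Condition on the seed. By Lemma 6.1, it is enough to compare the laws of $\mathcal K(S\widetilde MS^{-1},G)$ and $\mathcal K(S\widetilde M'S^{-1},G)$.

For fixed $S\in\mathcal C$, the relative entropy of the law of $SG$ with respect to that of $G$ is
$$\frac w2\big(\operatorname{tr}SS^T-m-\log\det SS^T\big)\le\frac w2\|SS^T-I\|^2\le\frac9{2m}.$$
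By Pinsker's inequality, replacing $G$ with $SG$ changes each of the two laws by at most $\frac32m^{-1/2}$ in total variation. After this replacement, the data are $S\mathcal K$ and $S\mathcal K'$, where
$$\mathcal K=\mathcal K(\widetilde M,G),\qquad\mathcal K'=\mathcal K(\widetilde M',G).$$

Fix $G$ satisfying (6.1). A coefficient vector $y$ corresponds to polynomials $p_j$ of degree at most $n$, with $\mathcal Ky=\sum_jp_j(\widetilde M)g_j$. The vectors $\mathcal Ky$ and $\mathcal K'y$ agree in their last $m-q\ell$ entries. By (6.1) and (6.2),
$$\|(\mathcal K'-\mathcal K)y\|\le\frac{3\sqrt q}2\,m^{-5}\Big(\sum_j\|p_j(M)\|^2\Big)^{1/2}\le3m^{-5}\|\mathcal Ky\|.$$
Hence $\mathcal K'=(I+\Delta)\mathcal K$ for a matrix $\Delta$ that depends on $G$ but not on $S$, with $\|\Delta\|_{\rm op}\le3m^{-5}$.

It remains to compare $S$ with $S(I+\Delta)$, which is uniform on $\mathcal C(I+\Delta)$. Right multiplication by $(I+\Delta)^{\pm1}$ changes each entry of a matrix in $\mathcal C$ by at most $12m^{-5}$. So both $\mathcal C$ and $\mathcal C(I+\Delta)$ lie between the cubes centered at $I$ with half-sides $m^{-2}\mp12m^{-5}$. The distance between the two uniform laws is therefore at most
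$$1-\Big(\frac{1-12m^{-3}}{1+12m^{-3}}\Big)^{m^2}\le\frac{24}m.$$
Altogether the distance is at most $3m^{-1/2}+2e^{-q/32}+24/m$, which is below $1/4$ for large $n$. ■

### 6.3. Proof of the lower bounds in Theorem 5.2

• **The non-principal block.** Choose Fekete points $z_0,\dots,z_n\in\Omega$, that is, points maximizing $\prod_{i<j}|z_i-z_j|$. By maximality, their Lagrange basis polynomials have modulus at most $1$ on $\Omega$. Put
$$Q=\bigoplus_{i=0}^n\begin{pmatrix}\operatorname{Re}z_i&-\operatorname{Im}z_i\\ \operatorname{Im}z_i&\operatorname{Re}z_i\end{pmatrix}.$$
This matrix is normal, with eigenvalues $z_i,\bar z_i\in\Omega$. For $\deg p\le n$,
$$\|p\|_\Omega\le\sum_i|p(z_i)|\le\sqrt{n+1}\,\|p(Q)\|.$$
The maximum principle for $p/\Phi^n$ gives the Bernstein–Walsh inequality $|p|\le|\Phi|^n\|p\|_\Omega$ outside $\Omega$. For large $n$ and $|z-a|\le2/n$, we have $|\Phi(z)|^n\le C\rho^{-n}$. Cauchy's inequality now yields
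$$|p^{(j)}(x)|\le Cn^{j+1}\rho^{-n}\|p(Q)\|,\qquad0\le j\le\nu,\quad|x-a|\le1/n.\tag{6.3}$$

• **The two matrices.** Let $J$ be the nilpotent Jordan block of size $\nu$. Set
$$h=\max\{\rho^{n/\nu},(2\theta)^{1/(\nu-1)}\},\qquad t=m^{-5}n^{-\nu-2}\rho^nh^{1-\nu},$$
$$M=(aI+hJ)\oplus Q,\qquad M'=((a+t)I+hJ)\oplus Q.$$
For large $n$, their size is $\ell=\nu+2n+2\le3n$, and
$$h\le\tfrac12(L-|a|),\qquad t\le\min\{h,1/n\},\qquad t\ge\tfrac12m^{-\nu-7}\mathcal R.\tag{6.4}$$

The matrices $\widetilde M$ and $\widetilde M'$ are Perron-like of cyclic order $\nu$, with principal eigenvalues $a$ and $a+t$. They satisfy (5.1) with constant $1$, and their operator norms are bounded by a constant smaller than $L$. A monic polynomial of degree $\nu-1$, evaluated at either Jordan block, has corner entry $h^{\nu-1}$. So both matrices have $\chi\ge h^{\nu-1}\ge2\theta$.

Conjugation by $OS$ changes operator norms by a factor of at most $(m+1)/(m-1)$. Since $K>1$, all these conjugates belong to $\mathcal P_m(\theta)$ when $n\ge n_0$.

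• **Proof of part 2.** Let $p$ be real of degree at most $n$. We have
$$p(xI+hJ)=\sum_{i<\nu}\frac{h^ip^{(i)}(x)}{i!}J^i,$$
and hence $h^j|p^{(j)}(a)|\le C\|p(M)\|$ for $j<\nu$. Taylor's formula and $t\le h$ give, for $i<\nu$,
$$h^i|p^{(i)}(a+t)-p^{(i)}(a)|\le\frac th\Big(\sum_{i<j<\nu}h^j|p^{(j)}(a)|+h^\nu\max_{[a,a+t]}|p^{(\nu)}|\Big).$$
Using (6.3) and $h^\nu\ge\rho^n$, we conclude that
$$\|p(M')-p(M)\|\le C\,\frac th\,\big(1+h^\nu n^{\nu+1}\rho^{-n}\big)\|p(M)\|\le\frac{2C}{nm^5}\|p(M)\|.$$
Thus (6.2) holds for $n\ge n_0$.

Suppose a method had error less than $t/2$ with probability at least $2/3$ throughout $\mathcal P_m(\theta)$. The event $\hat s<a+t/2$ would have probability at least $2/3$ under the first law in Proposition 6.2, and at most $1/3$ under the second. This contradicts the proposition. Part 2 follows from (6.4).

• **Proof of the lower bound in part 3.** Fix the seed and run the method on $A=O\widetilde MO^T$. By Lemma 6.1, we may write its output as
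$$O^Tx=\sum_jp_j(\widetilde M)g_j,\qquad\deg p_j\le n.$$
Let $x_1$ and $x_2$ be the components of $O^Tx$ in the two spectral subspaces of $\widetilde M$. These subspaces are orthogonal, so $\|x_2\|=\operatorname{dist}(x,\mathrm{GE}_s(A))$.

By (6.3), $\|p_j(aI+hJ)\|\le Cn^\nu\rho^{-n}\|p_j(Q)\|$. Apply the upper bound in (6.1) to $R_j=p_j(aI+hJ)\oplus0$, and the lower bound to $R_j=0\oplus p_j(Q)$. We obtain
$$\|x_1\|\le3Cn^\nu\rho^{-n}\|x_2\|.$$
Since $\|x\|=1$, it follows that $\|x_2\|>m^{-c}\rho^n$ whenever (6.1) holds, provided $c$ is large. That event has probability greater than $3/4$. Averaging over the seed, we find a fixed $O$ for which the success probability is at most $1/4$. This completes the proof of Theorem 5.2. ■

**Remark 6.3.** The matrices used in the lower bounds have many Jordan blocks at $s$. Theorem 5.2 does not determine the optimal rate when the geometric multiplicity is bounded or when products with $A^T$ are allowed. Its lower bounds do not apply to square blocks, for which one product reveals $A$. The results of Sections 3 and 4 hold in every dimension and for every block width. Rounding errors have not been analyzed.
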